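# Almost linear time inference via importance sampling with search

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that explicit search can make a single importance sample nearly exact. Consider a discrete graphical model with $n$ variables on a lattice, or on any graph of polynomial growth, with evidence drawn from the model. Suppose that at one fixed scale, hidden variables can be predicted from nearby observations almost as well, on average, as if the surrounding boundary were known. We prove that a posterior sample, all posterior marginals and the probability of the evidence can then be computed to expected error $\epsilon$ in time $n(n/\epsilon)^{o(1)}$. The estimate of the evidence probability is nonnegative and exactly unbiased. Our condition allows hard constraints and arbitrarily strong interactions. It holds in models where Gibbs sampling is not ergodic, where likelihood weighting needs exponentially many samples, and where inference from worst-case evidence is NP-hard.

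## 1 Introduction

Inference in Bayesian networks is NP-hard, even approximately [Coo90, DL93]. The reductions are free to choose very unlikely evidence, however, and a well-specified model rarely meets such evidence. It is natural to ask when inference is easy for the evidence that the model itself produces. Standard Monte Carlo methods do not settle this question. Importance sampling generally needs a sample size exponential in the divergence between target and proposal [CD18], and Markov chains can be trapped by constraints. Schuurmans and Southey [SS00] proposed to follow each random draw with a deterministic search. They showed how to keep the result unbiased, and left the analysis of its error open.

Existing guarantees are of two kinds. The first assumes *strong spatial mixing*, meaning that correlations decay under every conditioning [Wei06]. Annealing then estimates normalizing constants on lattices in roughly quadratic time [SVV09]. Anand et al. [AFF+25] obtained time $n^{2-c}$ in two dimensions and a subpolynomial saving in higher dimensions, and Chen et al. [CCLZ26] obtained $n^{2-c}$ for a range of models with fast exact local samplers. But strong spatial mixing can be destroyed by one unlikely pattern of evidence.

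The second kind uses decay on average. Conditions of this type appear in filtering [RvH15], in estimation on amenable graphs [EM21], and in the study of error correcting codes [SH25]. The general way to exploit them is to perform exact inference in a window of radius $O(\log(n/\epsilon))$. On $\mathbb Z^d$ this costs $\exp(O(\log^{d-1}(n/\epsilon)))$ per query (compare [Bri14]), which is superpolynomial for $d\ge3$. Polynomial algorithms are known for particular disordered systems, such as random field Ising models [HLP+23, EEGP23]. We know of no earlier polynomial bound for general models under an average-case condition.

In this paper we obtain an almost linear bound in every dimension, under an average-case condition that need only hold at one scale. Since strong spatial mixing implies our condition, the bound also improves on the lattice results above. For Bayesian networks of bounded depth we obtain a dichotomy: either some queries require evidence from polynomially far away, or all queries can be answered in subpolynomial time.

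The idea is as follows. Sequential importance sampling with a local proposal makes a small error at each variable. That error can be written exactly as a signed sum over a ball around the variable. We measure it in a norm that sums over all possible evidence, and in this norm successive errors multiply. It therefore suffices to search over small sets of places where the proposal went wrong. Each such set is sparse, so its contribution can be summed quickly.

Several ingredients have precedents. Proposals built from nearby conditionals go back to Vecchia [Vec88]. The split into a local step and a rare correction resembles the exact samplers of [AJ22, FGY22], although those rely on worst-case mixing. Single-scale criteria originate with Dobrushin and Shlosman [DS85]. We also use exchanges between two replicas [Ber93], the fact that a posterior replica is distributed like the truth [Nis01], and a path counting argument from coding theory [DKLP02]. Sparse lattice sums were evaluated in subexponential time by Zbarsky [Zba19]; we use cutset conditioning [Pea88] and ball growing [Awe85].

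Section 2 gives the setting and the main theorem. Section 3 shows that our condition strengthens itself at larger scales. Section 4 introduces the search, and Section 5 builds the full procedure from it. Section 6 gives examples. The cost of the search is bounded in the appendix.

## 2 Importance sampling with typical evidence

Let $G$ be a graph on a set $V$ of $n$ nodes whose balls satisfy
$$|B(v,r)|\le \Gamma r^d\qquad(r\ge1)$$
for constants $\Gamma,d\ge1$. Each node carries a variable in $[q]$, and each clique $C$ carries a table $\psi_C\ge0$. Put
$$w(x)=\prod_C\psi_C(x_C),\qquad Z=\sum_xw(x)>0,\qquad P=w/Z .$$
A fixed set $E\subseteq V$ is observed and the other nodes are *hidden*. For evidence $y$, let $Z(y)=\sum_{x:\,x_E=y}w(x)$. For a Bayesian network, $G$ is the moral graph, $Z=1$, and $Z(y)$ is the probability of the evidence.

We write $\|\cdot\|$ for the sum of absolute values, $P_S$ for the marginal on $S$, and $\mu(X_v\mid X_S)$ for a conditional distribution under a law $\mu$. Importance sampling draws an extension $x$ of $y$ from a strictly positive proposal $Q$ and returns $\hat Z=w(x)/Q(x)$. Then $\mathrm E\hat Z=Z(y)$, and if $Z(y)>0$,
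$$\mathrm E\,\big|\hat Z/Z(y)-1\big|=\|Q-P(\cdot\mid y)\| .\tag{1}$$
Our task is to construct a proposal that makes (1) very small.

For $D\subseteq V$, let $\partial D$ be the set of nodes outside $D$ that are adjacent to it. Given an assignment $\tau$ to $\partial D$, let $\gamma_D(\cdot\mid\tau)$ be the distribution on $[q]^D$ proportional to the product of the tables that meet $D$. We use the same symbol for its marginals. We call $\tau$ *admissible* if the normalizer is positive, and set $\gamma_D=0$ otherwise.

A law $\mu$ on $[q]^V$ *follows the model on $D$* if, almost surely, $X_{\partial D}$ is admissible and $\mu(X_D\mid X_{V\setminus D})=\gamma_D(\cdot\mid X_{\partial D})$. Equivalently,
$$\mu(x)=h(x_{V\setminus D})\prod_{C\cap D\ne\emptyset}\psi_C(x_C)\tag{2}$$
for some $h\ge0$. This property passes to subsets of $D$ and survives conditioning on variables outside $D$. The law $P$ has it for every $D$.

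We can now state the condition. Let $v$ be hidden, let $B=B(v,r)$, and let $E\cap B\subseteq S\subseteq B\setminus\{v\}$. A *predictor* for $(v,S)$ is a conditional distribution $R(a\mid\sigma)$ of the value $a$ at $v$ given an assignment $\sigma$ to $S$. Define
$$\operatorname{err}(R)=\max_{\tau}\sum_{\sigma,a}\big|\gamma_B(\sigma,a\mid\tau)-\gamma_B(\sigma\mid\tau)R(a\mid\sigma)\big|,\qquad
\delta(r)=\max_{v,S}\ \min_R\ \operatorname{err}(R).$$
The sum is the distance between $R$ and the true conditional distribution, averaged over the observations $\sigma$. Strong spatial mixing would require this distance to be small for every $\sigma$.

We count arithmetic operations, comparisons, lookups and uniform draws from $[0,1]$. Implied constants depend only on $q,\Gamma,d$ and the scale $r_0$ below. In particular they do not depend on the entries of the tables.

**Theorem 1** *Suppose that for some integer $r_0\ge1$,*
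$$\delta(r_0)\le c_0\,r_0^{-2d},\qquad c_0=(7\Gamma)^{-2}\,18^{-4d}.\tag{3}$$
*Let $\eta=1/(12d(d+1)^2)$ and $0<\epsilon<1/2$.*

*(a) For any $S\supseteq E$ and $v\notin S$, a randomized procedure maps $x_S$ to a strictly positive distribution $\hat p$ on $[q]$ in time $\exp(O(\log^{1-\eta}(1/\epsilon)))$. For $X\sim P$,*
$$\mathrm E\,\|\hat p-P(X_v\mid X_S)\|\le\epsilon .$$

*(b) A randomized procedure maps evidence $y$ to a configuration $x$ and a number $\hat Z\ge0$ in time $n\exp(O(\log^{1-\eta}(n/\epsilon)))$. For every $y$ we have $\mathrm E\hat Z=Z(y)$. For $Y\sim P_E$,*
$$\mathrm E\,\big|\hat Z/Z(Y)-1\big|\le\epsilon,\qquad \mathrm E\,\|\operatorname{law}(x\mid Y)-P(\cdot\mid Y)\|\le\epsilon .$$

The time bounds hold on every input. By Markov's inequality, time $n^{1+o(1)}$ gives any fixed inverse polynomial accuracy with any fixed inverse polynomial failure probability.

We will use three elementary facts.

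- **Convexity.** If $S\subseteq T$ and $R$ is a function of $X_S$, then $\mathrm E\|\mu(X_v\mid X_S)-R\|\le \mathrm E\|\mu(X_v\mid X_T)-R\|$. This is Jensen's inequality.

- **Chain rule.** If $Q$ draws values at $u_1,\dots,u_t$ in turn from conditionals $Q_i$, then
$$\mathrm E\|\mu(X_{u_1},\dots,X_{u_t}\mid X_S)-Q\|\le\sum_i\mathrm E\|\mu(X_{u_i}\mid X_S,X_{u_1},\dots,X_{u_{i-1}})-Q_i\|,$$
with all expectations under $\mu$. To see this, replace the true conditionals by the $Q_i$ one at a time, starting from the last.

- **Normalization.** If $\mu$ is a distribution and $\nu\ge0$ is a function on pairs $(\sigma,a)$, then $\sum_\sigma\mu(\sigma)\|\mu(\cdot\mid\sigma)-\nu(\cdot\mid\sigma)\|\le2\|\mu-\nu\|$, where $\nu(\cdot\mid\sigma)$ is uniform if $\nu(\sigma)=0$. Indeed,
$$\mu(\sigma,a)-\mu(\sigma)\nu(a\mid\sigma)=(\mu-\nu)(\sigma,a)+(\nu(\sigma)-\mu(\sigma))\,\nu(a\mid\sigma).$$

## 3 Local prediction

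We first relate $\delta$ to ordinary conditional distributions.

**Lemma 1** *Let $B=B(v,r)$ and $E\cap B\subseteq S\subseteq B\setminus\{v\}$.*

*(a) If $\mu$ follows the model on $B$ and $T\cap B=S$, then every predictor for $(v,S)$ satisfies $\mathrm E\|\mu(X_v\mid X_T)-R\|\le\operatorname{err}(R)$.*

*(b) There is a law $\mu$ that follows the model on $B$ and satisfies*
$$\min_R\operatorname{err}(R)\le\mathrm E\,\|\mu(X_v\mid X_S,X_{V\setminus B})-\mu(X_v\mid X_S)\| .$$

**Proof** For $T=S\cup(V\setminus B)$, part (a) follows by averaging the definition over $\tau$. Convexity gives the general case.

For (b), the sum in the definition of $\operatorname{err}$ is convex in $R$. By the minimax theorem, there is a distribution on admissible $\tau$ under which every predictor has average error at least $\min_R\operatorname{err}(R)$. Draw $\tau$ from it, fill $B$ using $\gamma_B$, and fix the other variables arbitrarily. This defines $\mu$. Now take the predictor $\mu(X_v\mid X_S)$. $\square$

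Next we use predictors to guess entire shells around a node. Fix $r$ and put $\ell=r+1$. Choose predictors of radius $r$ with error at most $\bar\delta$, and write $R_{u,T}$ for the predictor for $(u,T\cap B(u,r))$.

Fix a node $v$ and an integer $J\ge1$. Write $|u|$ for the distance from $u$ to $v$, and put $D=\{u:|u|<3\ell J\}$. For $1\le j\le J$ define an annulus and a shell inside it:
$$N_j=\{u:\ 3\ell(j-1)<|u|<3\ell j\},\qquad M_j=\{u:\ 3\ell j-2\ell\le|u|<3\ell j-\ell\}.$$
Note that $B(u,r)\subseteq N_j$ for every $u\in M_j$.

Let $\mu$ follow the model on $D$, and let $S$ contain $E\cap D$ but not $v$. For $j<J$, let $A_j$ be the variables at distance exactly $3\ell j$, so that $A_0=X_v$. Let $A_J=X_{V\setminus D}$ and $W_j=X_{M_j\setminus S}$.

The *shell proposal* $Q_j$ fills the nodes $u\in M_j\setminus S$ in a fixed order, using $R_{u,T}$ with $T$ equal to $S$ together with the nodes already filled. It depends only on $X_{S\cap N_j}$. Its error is
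$$e_j=\|\mu(W_j\mid A_{j-1},A_j,X_S)-Q_j\| .$$

**Lemma 2** *Let $\rho\ge|D|\,\bar\delta$. Then*

*(a) $\mathrm E\prod_{j\in F}e_j\le\rho^{|F|}$ for every $F\subseteq\{1,\dots,J\}$;*

*(b) $\mathrm E\,\|\mu(X_v\mid X_S,X_{V\setminus D})-\mu(X_v\mid X_S)\|\le2^{J+1}\rho^{\lceil J/2\rceil}$.*

**Proof** A clique spans at most two consecutive distances from $v$. So by (2), given $A_0,\dots,A_J$, the blocks $X_{N_j}$ are independent with laws $\gamma_{N_j}$. Moreover $e_j$ depends only on $A_{j-1}$, $A_j$ and $X_{S\cap N_j}$. Apply Lemma 1(a) and the chain rule to $\mu$ conditioned on everything outside $N_j$. This gives
$$\mathrm E[e_j\mid A_0,\dots,A_J]\le|M_j|\,\bar\delta\le\rho ,$$
and (a) follows.

For (b), condition on $X_S$. By (2), the sequence $A_0,W_1,A_1,\dots,W_J,A_J$ is then a Markov chain. We restrict each of its terms to its support. Write the transition matrix from $A_{j-1}$ to $A_j$ as $T_j(a,c)=\sum_bT'(a,b)T''(b,c)$, where $b$ is the value of $W_j$. Let $\pi_{ac}(b)=T'(a,b)T''(b,c)/T_j(a,c)$ be the law of $W_j$ given both ends. If $T_j(a,c)T_j(a',c')>0$, the Cauchy–Schwarz inequality gives
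$$
\begin{aligned}
T_j(a',c)\,T_j(a,c')&\ge T_j(a,c)\,T_j(a',c')\Big(\sum_b\sqrt{\pi_{ac}(b)\pi_{a'c'}(b)}\Big)^2\\
&\ge T_j(a,c)\,T_j(a',c')\,\big(1-\|\pi_{ac}-\pi_{a'c'}\|\big).
\end{aligned}\tag{4}
$$
The second line uses $\sum\sqrt{\pi\pi'}\ge\sum\min(\pi,\pi')=1-\frac12\|\pi-\pi'\|$.

Take two copies $(A_j)$ and $(A'_j)$ that are independent given $X_S$, with shell errors $e_j$ and $e'_j$. Put
$$G_j=T_j(a_{j-1},a_j)\,T_j(a'_{j-1},a'_j),\qquad G_j^\circ=\min\big\{G_j,\ T_j(a'_{j-1},a_j)\,T_j(a_{j-1},a'_j)\big\}.$$
The copies share the same $Q_j$, so (4) and the triangle inequality give
$$0\le G_j-G_j^\circ\le G_j\min(1,e_j+e'_j).$$
Their joint law is the product of the two initial probabilities with
$$\prod_jG_j=\prod_j(G_j-G_j^\circ)+\sum_{j}\Big[\prod_{i<j}(G_i-G_i^\circ)\Big]\,G_j^\circ\,\prod_{i>j}G_i .$$

The $j$th summand is unchanged if we exchange $a_i$ with $a'_i$ for all $i<j$. It therefore contributes equally to the laws of $(A_0,A_J)$ and $(A'_0,A_J)$. Hence these two laws differ in norm by at most twice the mass of the first product. The second law is the product of the marginals of the first. Averaging over $X_S$, we find that the left side of (b) is at most
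$$2\,\mathrm E\prod_j\big(\min(1,e_j)+\min(1,e'_j)\big).$$

Expand the product into $2^J$ terms. Each term has at least $\lceil J/2\rceil$ factors from one copy. Keep that many and bound the other factors by 1. Each copy, together with $X_S$, has its original law under $\mu$, so (a) bounds the expectation of the term by $\rho^{\lceil J/2\rceil}$. $\square$

We can now show that good prediction at one scale forces rapid decay at all larger scales.

**Theorem 2** *Let $\beta=\log2/\log18>1/5$. If (3) holds, then*
$$\delta(L)\le\exp\!\Big(-\big(L/(18r_0)\big)^{\beta}\Big)\qquad\text{for all }L\ge18r_0 .$$

**Proof** Let $L\ge18r$. For any $v$ and $S$ in the definition of $\delta(L)$, take the law $\mu$ given by Lemma 1(b) at radius $L$. Apply Lemma 2(b) with $J=3$ and $\bar\delta=\delta(r)$. Here $D\subseteq B(v,18r)\subseteq B(v,L)$, so convexity yields
$$\delta(L)\le16\,\Gamma^2(18r)^{2d}\,\delta(r)^2 .$$
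Put $f(r)=16\,\Gamma^2\,18^{4d}\,r^{2d}\delta(r)$. The last display gives both $f(18r)\le f(r)^2$ and $\delta(L)\le f(r)^2$. By (3), $f(r_0)\le16/49<1/e$. Induction gives $\delta(L)\le\exp(-2^{i})$ whenever $i\ge1$ and $L\ge18^ir_0$. Take the largest such $i$. $\square$

## 4 Corrected importance sampling

We now consider a set $S\supseteq E$ whose complement is small, and estimate $P_S$ to high accuracy. As before, the predictors have radius $r$ and error at most $\bar\delta$.

Give each node $u$ an independent uniform seed $\xi_u$. For $u\notin S$, write $B=B(u,r)$, $R=R_{u,S}$ and $\sigma=x_{S\cap B}$. Let $a=a(\sigma,\xi_u)$ be the draw from $R(\cdot\mid\sigma)$ obtained by inverting its distribution function.

The *importance step* at $u$ maps a function $\nu$ of $x_{S\cup\{u\}}$ to
$$(\mathsf I\nu)(x_S)=\frac{\nu(x_S,a)}{R(a\mid\sigma)} .$$
Its local error under the boundary condition $\tau$ is
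$$c(\sigma,\tau)=\gamma_B(\sigma\mid\tau)-\frac{\gamma_B(\sigma,a\mid\tau)}{R(a\mid\sigma)} .$$
Put $S^+=S\cup B\cup\partial B$. The *correction step* at $u$ maps a function $\nu$ of $x_{S^+}$ to
$$(\mathsf C\nu)(x_S)=\sum_{x_{\partial B\setminus S}}c(\sigma,x_{\partial B})\,\bar\nu(x_{S^+\setminus B}),\qquad \bar\nu(x_{S^+\setminus B})=\sum_{z\in[q]^B}\nu(z,x_{S^+\setminus B}).$$
The sum defining $\bar\nu$ runs over all of $B$, including its observed nodes. This is what turns our average-case condition into a bound valid for every $\nu$.

**Lemma 3** *For every value of the seed, $P_S=\mathsf IP_{S\cup\{u\}}+\mathsf CP_{S^+}$. For every fixed real function $\nu$ on the appropriate domain,*
$$\mathrm E\|\mathsf I\nu\|\le\|\nu\|,\qquad \mathrm E\|\mathsf C\nu\|\le\bar\delta\,\|\nu\| .$$

**Proof** For $\nu=P_{S^+}$ we have $\bar\nu=P_{S^+\setminus B}$. Since $P$ follows the model on $B$, and $a$ does not depend on $x_{\partial B}$,
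$$(\mathsf CP_{S^+})(x_S)=P_S(x_S)-P_{S\cup\{u\}}(x_S,a)/R(a\mid\sigma).$$
This is the identity. Averaging over $a$ cancels the denominator of $\mathsf I$, which gives the first inequality. In the same way, for every $\tau$,
$$\mathrm E\sum_\sigma|c(\sigma,\tau)|\le\sum_{\sigma,a}\big|\gamma_B(\sigma\mid\tau)R(a\mid\sigma)-\gamma_B(\sigma,a\mid\tau)\big|\le\bar\delta .$$
Therefore $\mathrm E\|\mathsf C\nu\|\le\bar\delta\|\bar\nu\|\le\bar\delta\|\nu\|$. $\square$

Applying the identity repeatedly produces a binary search tree. The procedure in Figure 1 explores the branches that use fewer than $k$ corrections. For $k=1$ it is ordinary sequential importance sampling.

> **Corrected importance sampling**
>
> - Greedily color $V\setminus S$ with at most $\Gamma r^d$ colors, so that distinct nodes within distance $r$ have different colors. Order these nodes by color and draw their seeds.
> - For all $T\supseteq S$ set $\hat P^{\,0}_T=0$. For $i\ge1$ set $\hat P^{\,i}_V=P$.
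> - For $i\ge1$ and $T\ne V$, take both steps at the first node $u\notin T$:
> $$\hat P^{\,i}_T=\mathsf I\,\hat P^{\,i}_{T\cup\{u\}}+\mathsf C\,\hat P^{\,i-1}_{T^+}.$$
> - Return $\hat P^{\,k}_S(x_S)$.

Figure 1: Corrected importance sampling with search budget $k$

Write $H^t$ for the set of nodes within distance $t$ of $H$.

**Lemma 4** *Let $S\supseteq E$, let $H\supseteq V\setminus S$ have at most $m$ nodes, and let $k\ge1$.*

*(a) $\mathrm E\|\hat P^{\,k}_S-P_S\|\le(m\bar\delta)^k$.*

*(b) Let $g$ be $1/Z$ times the product of the tables disjoint from $H^r$. Then $\hat P^{\,k}_S(x_S)$ equals $g$ times a quantity that depends on $x_S$ only within $H^{r+1}$. That quantity can be computed in time*
$$(m+1)^{k+O(1)}\exp\!\Big(O\big(k^{d/(d+1)}\,r^{d(d+1)}\log^d(2kr)\big)\Big).$$

**Proof** Let $\theta(t,i)$ be the largest value of $\mathrm E\|\hat P^{\,i}_T-P_T\|$ over sets $T\supseteq S$ that omit at most $t$ nodes. Then $\theta(t,0)=1$, and $\theta(0,i)=0$ for $i\ge1$. Both sets in the recursion contain $u$, so their estimates are independent of $\xi_u$. Lemma 3 gives
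$$\theta(t,i)\le\theta(t-1,i)+\bar\delta\,\theta(t-1,i-1).$$
Hence $\theta(m,k)\le\binom mk\bar\delta^{\,k}$, which proves (a). Part (b) is proved in the appendix. $\square$

Each additional correction multiplies the number of branches by about $m$ and the error bound by $m\bar\delta$. Theorem 2 will let us make $\bar\delta$ smaller than any fixed power of $1/m$, so that accuracy improves much faster than the search grows.

## 5 The general case

To use Lemma 4 in a large model, we must enclose the query in a shell of known values. An arbitrary choice will not do, since it may make the evidence atypical or impossible. A shell proposal gives suitable values most of the time, but not often enough. We therefore try many shells and take a vote (Figure 2).

For a large integer $K$, set
$$\alpha=\frac1{2d(d+1)^2},\qquad r=\lceil K^\alpha\rceil,\qquad m=\lceil\Gamma(12K\ell)^d\rceil,\qquad k=\lceil2K/r^{1/5}\rceil ,$$
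where again $\ell=r+1$.

The function $\operatorname{err}$ is convex on a product of simplices. Its dimension and its evaluation time are $\exp(O(r^d))$, and its subgradient entries lie in $[-1,1]$. The projected subgradient method therefore finds a predictor with error at most $\bar\delta=\delta(r)+2^{-r}$ in time $\exp(O(r^d))$. We use these predictors, computing them as needed.

Since $m$ is polynomial in $r$ and $\beta>1/5$, Theorem 2 shows that for all $K$ above a constant,
$$\rho:=m\bar\delta\le\exp(-r^{1/5})\le\frac1{8e^2}.$$
It follows that
$$\rho^k\le e^{-2K},\qquad 2^{2K+1}\rho^K\le e^{-2K}.\tag{5}$$

> **Estimating $P(X_v\mid x_S)$**
>
> - For each $j=2K+1,\dots,4K$:
>   - Draw shell values $\hat W_j$ from $Q_j$.
>   - Let $H_j=\{u\notin S:|u|<3\ell j-2\ell\}$ and $S_j=(V\setminus H_j)\cup\{v\}$.
>   - For each value at $v$, evaluate $\hat P^{\,k}_{S_j}$ from $x_S$ and $\hat W_j$, using Lemma 4(b) with $H=H_j$ and omitting the factor $g$.
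>   - Normalize the positive parts of these $q$ numbers to get a distribution $\hat p_j$ (uniform if they all vanish).
> - Choose a $\hat p_j$ that is within $2e^{-K}$ of more than half of the $2K$ estimates. If there is none, choose the uniform distribution.
> - Mix the result with the uniform distribution, giving the latter weight $e^{-K}$, and return it.

Figure 2: Estimating one conditional distribution

The shell $M_j$ has $r+1$ layers. So every node of $H_j^{r+1}\setminus H_j$ lies in $S\cup M_j$, and all the values needed by the evaluation are available.

**Proof of Theorem 1(a)** Let $X\sim P$. Let $p^*_j$ be the estimate that would result if the true shell values $W_j$ replaced $\hat W_j$, with the same seeds. On such inputs $g$ is almost surely positive, and it does not depend on the value at $v$. Taking positive parts does not increase the distance to $P_{S_j}$. So Lemma 4(a), normalization and (5) give
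$$\mathrm E\,\|p_j^*-P(X_v\mid X_{V\setminus H_j})\|\le2e^{-2K}.$$
Lemma 2(b) with $J=2K$, convexity and (5) give
$$\mathrm E\,\|P(X_v\mid X_{V\setminus H_j})-P(X_v\mid X_S)\|\le e^{-2K}.$$
By Markov's inequality and a union bound, every $p_j^*$ is within $e^{-K}$ of $P(X_v\mid X_S)$, except with probability at most $6Ke^{-K}$.

We now compare the guessed shells with the true ones, using the notation of Section 3 with $J=4K$. Given $X_S$ and $A_0,\dots,A_J$, the $W_j$ are independent, and $e_j$ is the distance from the law of $W_j$ to $Q_j$. Under this conditioning, couple each pair $(W_j,\hat W_j)$ independently so that it differs with probability $e_j/2$. This preserves the joint law of the procedure's input and draws.

By Lemma 2(a) and (5), the probability that at least $K$ of the $2K$ pairs differ is at most $2^{2K}\rho^K\le e^{-2K}$.

Outside these two exceptional events, more than half of the $\hat p_j$ lie within $e^{-K}$ of the truth. The vote then succeeds. Since any two majorities intersect, its result is within $3e^{-K}$ of the truth. Including the final mixing, the expected error is at most
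$$3e^{-K}+2\,(6Ke^{-K}+e^{-2K})+2e^{-K}\le19Ke^{-K}.$$
This is at most $\epsilon$ for some $K=O(\log(1/\epsilon))$.

By Lemma 4(b), the logarithm of the running time is
$$O\big(K^{1-\alpha/5}\log K+K^{d/(d+1)+\alpha d(d+1)}\log^dK\big).$$
The second exponent equals $1-1/(2d+2)$. Since $\eta=\alpha/6$, both terms are $O(K^{1-\eta})$. $\square$

**Proof of Theorem 1(b)** Order the hidden nodes. Draw each in turn from the distribution returned by part (a) with accuracy $\epsilon/n$, taking $S$ to be $E$ together with the earlier nodes.

Let $\xi$ collect the internal randomness of these calls, drawn in advance. For fixed $\xi$ and $y$, the product of the returned conditionals is a strictly positive proposal $Q_\xi$, and we know its value at the sampled $x$. Return $\hat Z=w(x)/Q_\xi(x)$. This is unbiased for every $\xi$ and $y$. The chain rule gives
$$\mathrm E\,\|Q_\xi-P(\cdot\mid Y)\|\le\epsilon .$$
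The first error bound now follows from (1), and the second by averaging over $\xi$. The cost is at most $n$ calls to part (a), plus $O(n)$ operations to evaluate $w$. $\square$

## 6 Examples

We first consider two families in which the interactions are unrestricted.

- **Accurate sensors.** The hidden variables have any law given by tables on cliques of hidden nodes. Each hidden node has its own evidence node, which reads it through an independent channel. Whatever the hidden value, the reading is correct with probability at least $1-p$. This covers image restoration under any local prior at any temperature. It also covers filtering and smoothing for any local dynamics on a lattice.

- **Rare causes.** The hidden variables are independent, and each takes a default value with probability at least $1-p$. Each evidence node has an arbitrary distribution given its parents, all of which are hidden. This covers spatially local diagnosis networks and syndrome decoding for lattice codes.

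Let $\Delta\ge1$ bound the number of hidden neighbors of a hidden node.

**Proposition 1** *In both families, $\delta(r)\le4(2\Delta\sqrt p)^r$. Hence Theorem 1 applies whenever $p<1/(4\Delta^2)$, with $r_0$ depending only on $\Gamma,d,\Delta$ and $p$.*

**Proof** Take $v,B,S,\mu$ as in Lemma 1(b). Call a hidden node *deviant* if it differs from its reading, or from its default value in the second family.

Any set $F$ of hidden nodes in $B(v,r-1)$ is entirely deviant with probability at most $p^{|F|}$. In the first family, condition on everything except the sensors of $F$. In the second, condition on everything except $F$ and its children, and sum out the children.

Let $X,X'$ be independent draws from $\mu$ given $X_S$. Let $U$ be the connected component of $v$ in the set where they disagree, with $U=\emptyset$ if $X_v=X'_v$. When $U\subseteq B$, exchange the two configurations on $U$. By (2), this involution preserves the probability of the pair, since each clique meeting $U$ has its two table values exchanged. It swaps $X_v$ with $X'_v$ and fixes everything outside $B$. So the right side of Lemma 1(b) is at most $2\Pr[U\not\subseteq B]$.

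If $U\not\subseteq B$, there is a self-avoiding path of $r$ disagreeing nodes that starts at $v$. These nodes lie in $B(v,r-1)$ and are hidden. The two copies share all evidence in $B$, so one copy is deviant on at least half of the path. There are at most $\Delta^r$ paths, and each has this property with probability at most $2\cdot2^rp^{r/2}$. $\square$

These families lie well outside strong spatial mixing. For example, take independent rare bits on a connected graph and observe their parity across every edge. The posterior is supported on two complementary configurations. A Gibbs sampler that updates proper subsets of the bits never moves, and likelihood weighting obtains a nonzero weight with probability $e^{-\Omega(n)}$.

The restriction to typical evidence is also necessary. Let the evidence nodes report which constraints of a Cook–Levin tableau are satisfied by a grid of rare causes. Then deciding whether $Z(y)>0$ is NP-hard. So no polynomial time method approximates $Z(y)$ multiplicatively for all $y$, unless $\mathrm{NP}=\mathrm{RP}$.

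Finally, for Bayesian networks of bounded depth, our condition is purely statistical. Define
$$\lambda(r)=\max_{S\supseteq E,\ v\notin S}\ \min_R\ \mathrm E\,\big\|P(X_v\mid X_S)-R(X_{S\cap B(v,r)})\big\| .$$
This is the error of the best rule, however expensive, that reads only the observations within distance $r$.

**Proposition 2** *If every directed path has at most $b$ edges, then $\delta(r+2b+1)\le\lambda(r)\le\delta(r)$.*

**Proof** The second inequality is Lemma 1(a). For the first, put $L=r+2b+1$, and count each node as its own ancestor. The ancestors of $B(v,r+1)$ are disjoint from the ancestors of $V\setminus B(v,L)$. Sum out all other nodes in reverse topological order. This shows that, for every admissible $\tau$, the marginal of $\gamma_{B(v,L)}(\cdot\mid\tau)$ on $B(v,r+1)$ equals that of $P$.

Given $S$ as in the definition of $\delta(L)$, put $B=B(v,r)$. Let $R$ be the best rule for the set $(S\cap B)\cup(V\setminus B)$. By convexity, its error under $\tau$ is at most its expected distance from the conditional law of $X_v$ given $X_{S\cap B}$ and $X_{\partial B}$. That conditional law is determined by $\gamma_B$, and the distance depends only on $X_{B(v,r+1)}$. Its expectation is therefore the same as under $P$, which is at most $\lambda(r)$. $\square$

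Consider now a family of networks with common $q,\Gamma,d,b$, and take the supremum of $\lambda$ over the family. One possibility is that $\lambda(r)>c_0\,((2b+2)r)^{-2d}$ for every $r$. Then any method with error $\epsilon$ must, for some query, read observations at distance $\Omega(\epsilon^{-1/(2d)})$. Otherwise Theorem 1 applies, and every query is answered in time $\epsilon^{-o(1)}$ from observations within distance $O(\log^2(1/\epsilon))$.

## 7 Conclusions

On graphs of polynomial growth, local predictability at one scale makes inference from typical evidence an almost linear time problem. Search supplies a proposal so accurate that one unbiased importance weight suffices. Our search uses signed corrections, and the analysis does not cover the greedy ascent rule of [SS00].

The result is asymptotic. Its constants are large and $\eta$ is small, so we make no claim of practical efficiency. We bound the mean absolute error of the weight, and not its variance. It would be useful to determine the best exponent, to treat continuous variables, and to allow evidence from a misspecified model.

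## A Appendix

We prove Lemma 4(b). Unrolling Figure 1 expresses $\hat P^{\,k}_S$ as a sum of terms. Each term applies at most $m$ steps to $P$, fewer than $k$ of them corrections. A term is determined by the positions of its corrections, so there are at most $(m+1)^k$ terms. Fix one of them.

**The term as a program.** Read from the outermost step inward, the term is the total weight of the runs of a program that starts from $x_S$ and writes values to nodes.

- An importance step at $u$ writes $a$ to $u$, with weight $1/R(a\mid\sigma)$.
- A correction step writes arbitrary values to $B$ and to the unassigned nodes of $\partial B$. Its weight is $c(\sigma,x_{\partial B})$, where $\sigma$ is read before overwriting.
- At the end, each table contributes its value at the final configuration. We regard each table as a step that writes nothing.

All writes lie in $H^r$. The tables disjoint from $H^r$, together with $1/Z$, therefore give the factor $g$. The remaining steps read only nodes of $H^{r+1}$. The set of nodes that a step reads or writes is the same in every run, and has diameter at most $h=2r+2$. Each local weight can be tabulated in time $\exp(O(r^d))$.

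**Few writes vary.** Call a write *free* if it is made by a correction, or by an importance step that reads the value of a free write. Every other write is determined by the input and the seeds, and can be computed in one pass.

Trace a free importance write backwards through free writes until a correction is reached. Steps occur in color order, and successive importance steps in this chain lie within distance $r$ of each other. Their colors thus strictly decrease, so the chain has at most $\Gamma r^d$ importance steps. The write is therefore within distance $\Gamma r^{d+1}+r+1$ of the center of a correction.

Each node receives at most one importance write, and each correction makes at most $\Gamma(r+1)^d$ writes. The total number of free writes is thus
$$\Omega=O\big(k\,r^{d(d+1)}\big).$$
We treat all free writes as summation variables. For an importance step, we include in its weight the indicator that the written value equals $a$. If $\Omega=0$ there is nothing to sum.

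**A small cutset.** Give each node a mass equal to its number of free writes, and put $\zeta=k^{-1/(d+1)}$. While some node $u$ of positive mass remains, find the least $i\ge0$ for which the remaining mass in $B(u,(i+1)h)$ is at most $1+\zeta$ times that in $B(u,ih)$. Then $(1+\zeta)^i\le\Omega$. The remaining nodes of positive mass in the smaller ball form a cluster, and the others in the larger ball join the cutset. Remove both groups and repeat.

The cutset has mass at most $\zeta\Omega$. Distinct clusters are at distance greater than $h$. By the growth bound, each cluster has
$$O\big((r\log(2kr)/\zeta)^d\big)$$
nodes.

**Summation.** Enumerate the at most $q^{\zeta\Omega}$ assignments to the free writes in the cutset. Each step touches at most one cluster, so for each assignment the remaining sum factors over the clusters. For a cluster $U$, process its steps in program order, keeping a table indexed by the current values on $U$. This costs $q^{O(|U|)}$ operations per step.

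One term therefore costs
$$(m+1)^{O(1)}\exp\!\Big(O\big(\zeta\Omega+(r\log(2kr)/\zeta)^d\big)\Big).$$
Substituting the values of $\zeta$ and $\Omega$, and multiplying by the number of terms, gives the stated bound. $\square$
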